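\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\spt}{spt}
\allowdisplaybreaks

\begin{document}
\title{Monge solutions and uniqueness in multi-marginal optimal transport: costs requiring a prescribed smoothness of the densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pass and Vargas-Jim\'enez showed that the conditions on the cost which ensure a unique Monge solution can be weakened when several marginals are absolutely continuous. We prove that this exchange continues through every order of smoothness. For each $m\geq 3$ and $\alpha>0$ we construct a $C^\infty$ cost on $[0,1]^m$ whose optimal plan is unique and of Monge type whenever the first two marginals have $C^\alpha$ densities. Yet, for every $\beta<\alpha$, there are positive $C^\beta$ densities with infinitely many optimal plans, none of Monge type. The class $C^\alpha$ may also be taken to be $C^\infty$ or the analytic class. On cubes of dimension at least two, for densities with fixed positive upper and lower bounds, we obtain the same thresholds for uniqueness, already with two marginals. In the opposite direction, we show that the smooth costs on cubes which admit Monge solutions for all $C^\infty$ densities (allowed to vanish), without being twisted on splitting sets, form a nowhere dense set.
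\end{abstract}

\section{Introduction}

Let $\mu_1,\ldots,\mu_m$ be Borel probability measures on the cube $[0,1]^n$, and let $c$ be a continuous function on $X=([0,1]^n)^m$. Write $\Pi(\mu_1,\ldots,\mu_m)$ for the set of \emph{plans}, the probability measures on $X$ with these marginals. The multi-marginal Kantorovich problem is
\begin{equation}\label{KP}
\min_{\gamma\in\Pi(\mu_1,\ldots,\mu_m)}\int_X c(x_1,\ldots,x_m)\,d\gamma.\tag{KP}
\end{equation}
A plan is of \emph{Monge type} if it equals $(Id,T_2,\ldots,T_m)_\sharp\mu_1$ for some Borel maps $T_i$. Restricting to such plans gives the Monge problem,
\begin{equation}\label{MP}
\inf_{(T_i)_\sharp\mu_1=\mu_i}\int c(x_1,T_2x_1,\ldots,T_mx_1)\,d\mu_1.\tag{MP}
\end{equation}
By a \emph{Monge solution} we mean a solution of \eqref{KP} of Monge type.

When $m=2$ and $\mu_1$ is absolutely continuous, the twist condition on $c$ implies that \eqref{KP} has exactly one solution, and that it is of Monge type \cite{Brenier,GM}. For $m\geq3$, results for particular classes of costs, such as \cite{GS,Carlier}, were unified by Kim and Pass \cite{KimPass} through the condition of twist on splitting sets; see \cite{Survey} for a survey. Pass and Vargas-Jim\'enez then found costs which fail this condition, but for which the conclusion is restored by making further marginals absolutely continuous \cite{PVcyclic,PVgraph}. In \cite{PV} they gave a general form of this exchange. To each set of indices containing $1$ they attached a weaker twist condition, which suffices when the corresponding marginals are absolutely continuous.

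The weakest of these conditions is reached when all the marginals are absolutely continuous. We ask whether the exchange has to stop there. Can one gain more costs by assuming that the densities are H\"older continuous, or smooth, or analytic? And how many costs can be gained altogether?

There is reason to expect a negative answer to the first question. In the results just quoted, the marginals are used only to discard exceptional sets, on which dual potentials are not differentiable. Smoothness of the densities ordinarily matters for the regularity of an optimal map, not for its existence. Counterexamples to the Monge structure are known for many costs \cite{PassLocal,MP,GKR,PVcyclic}, including a recent one for the Coulomb cost with a smooth density \cite{Coulomb}. However, we know of no earlier cost which has a unique Monge solution for all smooth densities and fails to do so for some absolutely continuous marginals.

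Our main result, Theorem \ref{thm:line}, shows that on the line every increase in smoothness gains new costs. For $m\geq3$ and any order of smoothness $\alpha>0$, including $C^\infty$ and analyticity, it provides a $C^\infty$ cost with the following behaviour. If $\mu_1$ and $\mu_2$ have $C^\alpha$ densities, the solution is unique and of Monge type, whatever the other marginals are. For every $\beta<\alpha$, both uniqueness and existence of Monge solutions fail for some $\mu_2$ with a positive $C^\beta$ density close to $1$, all the other marginals being uniform. Thus a marginal can have the same null sets as Lebesgue measure, and any prescribed finite number of derivatives, and still be too irregular. In particular, the costs that behave well for smooth data are not all covered by the conditions of \cite{PV}, or by any weakening of them that remains valid for absolutely continuous marginals.

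The cost is built so that $x_1$ and $x_2$ are always coupled monotonically, and mass can split in the third variable only over a certain set $F$ in the $(x_1,x_2)$-plane. This set is swept out by a moving Cantor set, which has positive length only over a prescribed compact set $E$. As a result, a monotone coupling of absolutely continuous measures can charge $F$ only by charging $E$. We take $E$ to consist of graphs which are slightly too rough to be followed by a monotone map between $C^\alpha$ densities.

Theorem \ref{thm:cube} gives a version for $n\geq2$ which includes the classical case $m=2$. It is weaker in two respects. The densities must lie between fixed constants $\Lambda^{-1}$ and $\Lambda$. Also, below the threshold we obtain non-uniqueness and solutions which are not of Monge type, but Monge solutions still exist in the example.

Theorem \ref{thm:generic} answers the second question for smooth densities. For all $m\geq 2$ and $n\geq 1$, a smooth cost that is not twisted on splitting sets lies in the closure of an open set of costs, each of which has no Monge solution for some $C^\infty$ densities with compact support. Hence all the smooth costs gained over \cite{KimPass}, by the conditions of \cite{PV} or by assuming smoothness of the densities up to $C^\infty$, lie in one nowhere dense set. The closest antecedent we know is the theorem of McCann and Rifford \cite{MR} that, for two marginals on closed manifolds of equal dimension, a generic cost has a unique solution which is not of Monge type for some absolutely continuous marginals.

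Section 2 collects standard facts and constructs the set $E$. Sections 3, 4 and 5 contain the three theorems and their proofs.

\section{Preliminaries}

For $\alpha=k+\theta$, with $k\geq 0$ an integer and $0\leq\theta<1$, the class $C^\alpha$ consists of the $C^k$ functions whose derivatives of order $k$ are $\theta$-H\"older (continuous, if $\theta=0$). We write $C^\omega$ for the real analytic class, and order the exponents so that $\alpha<\infty<\omega$ for finite $\alpha$. Regularity is meant on the closed cube, and analytic functions are analytic in a neighbourhood of it. Densities may vanish unless we say otherwise. We set $Q=[0,1]^2$.

The following notions are taken from \cite{KimPass}.

\begin{definition}
A set $S\subseteq X$ is a \emph{splitting set} if there are Borel functions $u_1,\ldots,u_m$ with $\sum_i u_i(x_i)\leq c(x)$ on $X$ and equality on $S$. A $C^1$ cost is \emph{twisted on splitting sets} if no splitting set contains two different points $x,y$ with $x_1=y_1$ and $D_{x_1}c(x)=D_{x_1}c(y)$.
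\end{definition}

We use the following standard facts; see \cite{Kellerer,Survey} and \cite[Chapters 1 and 2]{Sant}.
\begin{itemize}
\item[(F1)] For a Lipschitz cost, \eqref{KP} has a solution, and there are Lipschitz functions $u_i$ with $\sum_i u_i\leq c$ and equality on the support of every solution. Consequently, exchanging some coordinates between two points of such a support cannot lower the sum of their costs.
\item[(F2)] Two probability measures on $[0,1]$ have exactly one coupling $\pi$ such that $(x_1-x_1')(x_2-x_2')\geq0$ for all pairs of points of $\spt\pi$. We call it the \emph{monotone coupling}. It is the unique minimizer for the cost $(x_1-x_2)^2$. If both measures are atomless, with distribution functions $F_1,F_2$, then $\pi$ is of Monge type and is concentrated on $\{F_1(x_1)=F_2(x_2)\}$.
\end{itemize}
We also use that every closed subset of $\mathbb R^2$ is the zero set of a nonnegative $C^\infty$ function. The next lemma lets us add marginals freely.

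\begin{lemma}\label{lem:add}
Let $\mu_1$ be absolutely continuous and $c=c_0(x_1,\ldots,x_k)+\sum_{i>k}|x_1-x_i|^2$. Projection onto the first $k$ variables is a bijection from the solutions for $c$ onto the solutions for $c_0$. A solution is of Monge type if and only if its projection is.
\end{lemma}

\begin{proof}
By Brenier's theorem \cite{Brenier}, the quadratic problem between $\mu_1$ and $\mu_i$ has a unique solution, induced by a map $R_i$. The cost of any plan is at least the sum of the minima for $c_0$ and for these quadratic problems. This sum is attained precisely by the plans obtained from a solution for $c_0$ by setting $x_i=R_i(x_1)$ for $i>k$.
\end{proof}

\subsection{Graphs which smooth marginals cannot follow}

It is classical that a function of a given smoothness need not agree with any smoother function on a set of positive measure; see for instance Kohn \cite{Kohn}. We need the following form of this fact, which we prove with a lacunary series.

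\begin{lemma}\label{lem:rough}
Let $\alpha\in(0,\infty]\cup\{\omega\}$ and $\Lambda>1$. There is a compact set $E\subseteq Q$ with the following properties.
\begin{enumerate}
\item[(a)] If $\nu_1,\nu_2$ are probability measures on $[0,1]$ with $C^\alpha$ densities and distribution functions $F_1,F_2$, then $\nu_1(A)=0$, where
$$A=\{x:\ F_1(x)=F_2(y)\text{ for some $y$ with }(x,y)\in E\}.$$
\item[(b)] For each $0\leq\beta<\alpha$, the set $E$ contains the graph of a diffeomorphism $T$ of $[0,1]$ with $T'\in C^\beta$ and $\Lambda^{-1}\leq T'\leq\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case of finite $\alpha$.} Put $N_j=2^{j^2}$ and
$$f_\alpha(x)=\sum_{j\geq1}jN_j^{-1-\alpha}\sin(2\pi N_jx).$$
The $j$th term has $C^{1+\beta}$ norm $O(jN_j^{\beta-\alpha})$, so the series converges absolutely in $C^{1+\beta}$ for every $\beta<\alpha$.

We first show that $Z=\{f_\alpha=S\}$ is Lebesgue null for every $C^{1+\alpha}$ function $S$ on a subinterval. Suppose instead that $Z$ has a density point $x_0$. Fix an integer $q>1+\alpha$, and let $\Delta_h^q$ be the $q$th forward difference with step $h=1/(2N_j)$. The terms of index $i>j$ have period $h$, so $\Delta_h^q$ annihilates them. The $j$th term is multiplied by $(-2)^q$. The terms of index $i<j$ contribute at most
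$$\sum_{i<j}iN_i^{-1-\alpha}(2\pi N_ih)^q\leq \pi^qj^2\Big(\frac{N_{j-1}}{N_j}\Big)^{q-1-\alpha}N_j^{-1-\alpha}=o(N_j^{-1-\alpha}).$$
The points $x\in[x_0,x_0+h]$ with $|\sin(2\pi N_jx)|\geq1/2$ form a set of measure $2h/3$. Those for which one of $x,x+h,\ldots,x+qh$ lies outside $Z$ form a set of measure $o(h)$. So for all large $j$ there is an $x\in[x_0,x_0+h]$ with
$$|\Delta_h^qS(x)|=|\Delta_h^qf_\alpha(x)|\geq\big(2^{q-1}j-o(1)\big)N_j^{-1-\alpha}.$$
This contradicts the bound $\Delta_h^qS(x)=O(h^{1+\alpha})$ given by Taylor's formula.

Now let $T=P+\kappa f_\alpha$ be an increasing $C^1$ diffeomorphism of $[0,1]$, with $P\in C^\infty$ and $\kappa>0$. We show that its graph satisfies (a). The $C^1$ function $F_1-F_2\circ T$ vanishes on $A$, so its derivative vanishes at the non-isolated points of $A$. Hence $\nu_1$-almost every $x\in A$ lies in $(0,1)$ and satisfies $F_2'(T(x))T'(x)=F_1'(x)>0$. For such $x$, the function $F_2$ is invertible near $T(x)$ with a $C^{1+\alpha}$ inverse. At the points of $A$ near $x$ we then have $f_\alpha=\kappa^{-1}(F_2^{-1}\circ F_1-P)$. So $A$ is Lebesgue null near $x$, and $\nu_1(A)=0$. We may therefore take $E$ to be the graph of $Id+\kappa f_\alpha$, with $\kappa$ small.

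\emph{The case $\alpha=\infty$.} Let $f_{1,k}$ be the $k$th partial sum of $f_1$, and set
$$T_0=Id+\kappa_0f_1,\qquad T_k=Id+\kappa_0f_{1,k}+\kappa_kf_k\quad(k\geq1).$$
Choose the constants $\kappa_k>0$ so small that $\Lambda^{-1}\leq T_k'\leq\Lambda$ for all $k\geq0$, and $T_k\to T_0$ uniformly. The union $E$ of the graphs of these maps is compact and satisfies (b). By the previous case each graph satisfies (a), and so does their countable union.

\emph{The case $\alpha=\omega$.} Let $E$ be the graph of the $C^\infty$ diffeomorphism $T(x)=x+\kappa\exp(-1/(x(1-x)))$, with $\kappa>0$ small. If $A$ has positive measure, then $F_1=F_2\circ T$ on $(0,1)$, since both sides are analytic there. So $F_1$ and $F_2$ have the same Taylor series at $0$, and $F_1=F_2$. As $F_2$ is strictly increasing, this forces $T=Id$, which is false.
\end{proof}

\section{Existence and uniqueness of Monge solutions on the line}

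In this section $n=1$.

\begin{theorem}\label{thm:line}
Let $m\geq3$, $\alpha\in(0,\infty]\cup\{\omega\}$ and $\Lambda>1$. There is a cost $c\in C^\infty([0,1]^m)$ with the following properties.
\begin{enumerate}
\item[(i)] If $\mu_1$ and $\mu_2$ have $C^\alpha$ densities, and $\mu_3,\ldots,\mu_m$ are arbitrary, then \eqref{KP} has a unique solution, and it is of Monge type.
\item[(ii)] For every $0\leq\beta<\alpha$ there is a measure $\mu_2$, with a $C^\beta$ density taking values in $[\Lambda^{-1},\Lambda]$, such that when all the other marginals are Lebesgue measure, \eqref{KP} has infinitely many solutions and none is of Monge type.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:add} we may assume $m=3$. We may also assume $\Lambda\leq11/10$. Let $E$ be the set given by Lemma \ref{lem:rough}.

\subsection{Construction of the cost}

For $\rho\geq0$ and integers $j\geq0$, put
$$\ell_j(\rho)=\frac{9+2^{-j}}{10}\,2^{-j}e^{-j\rho}.$$
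Then $\ell_0=1$ and $2\ell_{j+1}<\ell_j$. To a word $w\in\{0,1\}^j$, possibly empty, we associate the interval
$$J_w(\rho)=[a_w(\rho),\,a_w(\rho)+\ell_j(\rho)],\qquad a_w=\sum_{i=1}^jw_i(\ell_{i-1}-\ell_i).$$
The intervals $J_{w0}$ and $J_{w1}$ are the two ends of $J_w$. They are separated by the open \emph{gap} $(p_w,q_w)$, where $p_w=a_w+\ell_{j+1}$ and $q_w=a_{w1}$. For fixed $\rho$ the gaps are pairwise disjoint, and removing them from $[0,1]$ leaves a Cantor set $K(\rho)$. It has measure $9/10$ if $\rho=0$, and measure zero if $\rho>0$. Since $|\ell_j'|\leq j2^{-j}$,
\begin{equation}\label{eq:speed}
|a_w'|,\ |p_w'|,\ |q_w'|\leq5\qquad\text{for all }w.
\end{equation}

Choose a $C^\infty$ function $r\geq0$ with zero set $E$ and $|\partial_1r|,|\partial_2r|\leq1/20$ on $Q$. For $z=(x_1,x_2)\in Q$, define
$$s(z)=\frac{x_1+x_2}{2},\qquad \theta_w(z)=\frac{s(z)-p_w(r(z))}{q_w(r(z))-p_w(r(z))}.$$
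The functions $\theta_w$ are smooth, and the sets $U_w=\{0<\theta_w<1\}$ are pairwise disjoint. The complement of their union is
$$F=\{z\in Q:\ s(z)\in K(r(z))\}.$$
By \eqref{eq:speed}, on $U_w$ we have
\begin{equation}\label{eq:theta}
\partial_i\theta_w=\frac{\frac12-\big((1-\theta_w)p_w'+\theta_wq_w'\big)\partial_ir}{q_w-p_w}>0,\qquad i=1,2.
\end{equation}

Fix $\eta\in C^\infty(\mathbb R)$ with $|\eta|\leq1/4$ and $\eta(1-t)=-\eta(t)$, which is nonzero exactly on $(0,1)\setminus\{1/2\}$. Put
$$H(t)=\int_0^t\eta,\qquad G(t)=\int_0^t\eta^2.$$
Thus $H$ vanishes outside $(0,1)$, while $G=0$ on $(-\infty,0]$ and $G=G(1)>0$ on $[1,\infty)$. Let $\sigma_w=0$ if $w$ begins with $000$, and $\sigma_w=1$ otherwise. Define
$$g=\sum_w\varepsilon_w\sigma_w\,G\circ\theta_w,\qquad h=\sum_w\varepsilon_w\,H\circ\theta_w.$$
To choose the weights, enumerate the words. For the $k$th word, $k\geq1$, take $\varepsilon_w>0$ so small that $\varepsilon_wG\circ\theta_w$, $\varepsilon_wH\circ\theta_w$ and their partial derivatives up to order $k+2$ are bounded by $2^{-k}/40$ on $Q$. Then both series converge in $C^\infty(Q)$, and the second partial derivatives of $g$ and $h$ are bounded by $1/40$.

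We use the variable $y=2x_3-1\in[-1,1]$, and write $\nu$ for the corresponding image of $\mu_3$. The cost is
\begin{equation}\label{eq:cost}
c(x_1,x_2,x_3)=-x_1x_2-B(z,y),\qquad B(z,y)=g(z)y^2+h(z)y.
\end{equation}
Termwise differentiation shows that $D_zB=0$ for $z\in F$, while for $z\in U_w$,
\begin{equation}\label{eq:diff}
D_zB(z,y)-D_zB(z,\bar y)=\varepsilon_w(y-\bar y)\,\eta(\theta_w)\big[1+\sigma_w\eta(\theta_w)(y+\bar y)\big]D\theta_w.
\end{equation}
The expression in brackets is at least $1/2$.

\subsection{Proof of Theorem \ref{thm:line}}

Let $\mu_1,\mu_2$ be absolutely continuous, and let $\pi$ be their monotone coupling.

\begin{claim}\label{cl:mono}
The $(x_1,x_2)$-marginal of every solution is $\pi$.
\end{claim}

\begin{proof}
If not, by (F2) the support of a solution contains points $(z,y)$ and $(\bar z,\bar y)$ with $z=(a,b+k)$, $\bar z=(a+l,b)$ and $k,l>0$. Let $z^-=(a,b)$ and $z^+=(a+l,b+k)$ be the other two corners of the rectangle $R$ which they span. Set
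$$\phi=x_1x_2+B(\cdot,\bar y),\qquad\psi=B(\cdot,y)-B(\cdot,\bar y).$$
Exchanging either the first or the second coordinates of the two points, (F1) gives
$$\psi(z)-\psi(z^\pm)\geq\phi(z^+)+\phi(z^-)-\phi(z)-\phi(\bar z)=\int_R\partial_1\partial_2\phi\geq\frac{kl}{2}.$$
So $\partial_1\psi\leq-k/2$ at some point of $R$, and $\partial_2\psi\geq l/2$ at some point of $R$. The second partial derivatives of $\psi$ are bounded by $1/10$, so each first derivative varies by at most $(k+l)/10$ on $R$. Hence $\partial_2\psi>0$ throughout $R$ if $l\geq k$, and $\partial_1\psi<0$ throughout $R$ if $k\geq l$. In both cases $\partial_1\psi\,\partial_2\psi<0$ at some point. But this product vanishes on $F$, and it is nonnegative on each $U_w$ by \eqref{eq:theta} and \eqref{eq:diff}.
\end{proof}

The function $s$ is injective on the monotone set $\spt\pi\cup\{(0,0),(1,1)\}$. Interpolating its inverse linearly, we obtain a curve $\zeta:[0,1]\to Q$ which contains $\spt\pi$, has nondecreasing components, and satisfies $\zeta_1(t)+\zeta_2(t)=2t$. In particular $\zeta$ is Lipschitz, and $\rho(t):=r(\zeta(t))$ is $\frac1{10}$-Lipschitz.

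Let $\lambda=s_\sharp\pi$, so that $\pi=\zeta_\sharp\lambda$. The measure $\lambda$ is absolutely continuous, since $\lambda(N)\leq\mu_1(\zeta_1(N))=0$ for every compact null set $N$. By Claim \ref{cl:mono}, the solutions of \eqref{KP} correspond bijectively to those of
\begin{equation}\label{eq:reduced}
\max_{\tau\in\Pi(\lambda,\nu)}\int B(\zeta(t),y)\,d\tau(t,y).
\end{equation}

\begin{claim}\label{cl:null}
$\pi(F\setminus E)=0$.
\end{claim}

\begin{proof}
Fix $\delta>0$. For a word $w$ of length $j$, let
$$A_w=\{t:\ \rho(t)\geq\delta,\ t\in J_w(\rho(t))\}.$$
If $t\in A_w$, then $0\leq t-a_w(\rho(t))\leq2^{-j}e^{-j\delta}$. By \eqref{eq:speed}, the function $a_w\circ\rho$ is $\frac12$-Lipschitz. So for $t,t'\in A_w$,
$$|t-t'|\leq2^{-j}e^{-j\delta}+\tfrac12|t-t'|,$$
and $A_w$ has diameter at most $2^{1-j}e^{-j\delta}$. The $2^j$ sets $A_w$ cover $\{t:\zeta(t)\in F,\ \rho(t)\geq\delta\}$. This set therefore has measure at most $2e^{-j\delta}$ for every $j$, and is null. Since $\delta$ is arbitrary and $\lambda$ is absolutely continuous, the claim follows.
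\end{proof}

\begin{proof}[Proof of part (i)]
Lemma \ref{lem:rough}(a) and (F2) give $\pi(E)=0$, so $\pi(F)=0$ by Claim \ref{cl:null}. For each $w$, the equation $\theta_w(\zeta(t))=1/2$ has at most one solution, since it says that $t$ is a fixed point of the contraction $\frac12(p_w+q_w)\circ\rho$.

Applying (F1) to \eqref{eq:reduced}, we find Lipschitz functions $u,v$ with
$$u(t)+v(y)\geq B(\zeta(t),y),$$
and with equality on the support of every maximizer. For $\lambda$-almost every $t\in(0,1)$, both $u$ and $\zeta$ are differentiable at $t$, the point $\zeta(t)$ lies in some $U_w$, and $\eta(\theta_w(\zeta(t)))\neq0$. Fix such a $t$. Any $y$ giving equality satisfies
$$u'(t)=D_zB(\zeta(t),y)\cdot\zeta'(t).$$
The components of $\zeta'(t)$ are nonnegative with sum $2$, so $D\theta_w\cdot\zeta'(t)>0$ by \eqref{eq:theta}. By \eqref{eq:diff}, at most one $y$ satisfies this equation.

All maximizers of \eqref{eq:reduced} are thus concentrated on one and the same graph over $t$. So the maximizer is unique and is induced by a map. Since $\pi$ is of Monge type, $x_2$ and $t$ are functions of $x_1$, and hence so is $x_3$.
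\end{proof}

\begin{proof}[Proof of part (ii)]
Take $T$ from Lemma \ref{lem:rough}(b). Let $\mu_1$ and $\mu_3$ be Lebesgue measure and $\mu_2=T_\sharp\mu_1$. The density $(T^{-1})'$ of $\mu_2$ is of class $C^\beta$ and lies in $[\Lambda^{-1},\Lambda]$.

The curve $\zeta$ now parametrizes the graph of $T$, so $\rho\equiv0$. The change of variables $t=(x_1+T(x_1))/2$ is a diffeomorphism of $[0,1]$ with derivative at most $21/20$. So the density of $\lambda$ is at least $20/21$. Put
$$K_0=K(0)\cap J_{000}(0),\qquad K_1=K(0)\setminus K_0.$$
These sets have Lebesgue measure $9/80$ and $63/80$. Hence $\lambda(K_0)>0$ and $\lambda(K_1)\geq3/4$. For $t\in K(0)$ we have $h(\zeta(t))=0$, and therefore
\begin{equation}\label{eq:onK}
B(\zeta(t),y)=\tilde g(t)y^2,\qquad\tilde g(t)=G(1)\sum_{w:\,q_w(0)\leq t}\sigma_w\varepsilon_w.
\end{equation}
The gaps with $\sigma_w=0$ are exactly those inside $J_{000}(0)$, which is the leftmost interval of its generation. So $\tilde g$ vanishes on $K_0$ and is strictly increasing on $K_1$.

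Let $\tau$ solve \eqref{eq:reduced}. Its restriction to $K_0\times[-1,1]$ is nonzero and has atomless marginals. By \eqref{eq:onK}, this restriction may be replaced by any other coupling of the same two marginals without changing the value. There are thus infinitely many solutions.

Suppose that $\tau$ corresponds to a Monge solution. Then $\tau=(Id,Y)_\sharp\lambda$ for a Borel map $Y$. By Lusin's theorem there is a compact set $C\subseteq K_1$ with $\lambda(C)>1/2$, on which $Y$ is continuous and $(t,Y(t))\in\spt\tau$. For $t<t'$ in $C$, (F1) and \eqref{eq:onK} give
$$\big(\tilde g(t')-\tilde g(t)\big)\big(Y(t')^2-Y(t)^2\big)\geq0.$$
So $|Y|$ is nondecreasing on $C$, and only countably many of its values are taken more than once. It follows that $Y(C)\cap(-Y(C))$ is countable. On the other hand, $\nu$ is the uniform measure on $[-1,1]$, and
$$\nu(-Y(C))=\nu(Y(C))\geq\lambda(C)>1/2.$$
The intersection therefore has positive measure, a contradiction.
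\end{proof}

\begin{remark}
In part (ii), the problem \eqref{MP} has no minimizer. Indeed, for a continuous cost and an atomless first marginal, the two-marginal Monge and Kantorovich values agree \cite{Pratelli}. Applying this to $\mu_1$ and the $(x_2,\ldots,x_m)$-marginal of a solution shows that \eqref{MP} and \eqref{KP} have the same value.
\end{remark}

\begin{remark}
For three marginals on intervals, the compatibility condition is $c_{12}c_{13}c_{23}<0$, where $c_{ij}=\partial_{x_i}\partial_{x_j}c$. It yields a unique Monge solution as soon as $\mu_1$ is absolutely continuous; see \cite{Carlier} and \cite[Remark 4.1]{PV}. By \eqref{eq:theta} and \eqref{eq:diff}, the cost \eqref{eq:cost} satisfies $c_{12}<0$ and $c_{12}c_{13}c_{23}\leq0$. So every smoothness threshold already occurs once this inequality is allowed to be non-strict.
\end{remark}

\section{Uniqueness in higher dimensions}

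When $n\geq2$, the extra coordinates can take over the role of the third marginal. The first coordinates are no longer coupled monotonically in general, but bounds on the densities force monotonicity at the points of $E$.

\begin{theorem}\label{thm:cube}
Let $n\geq2$, $m\geq2$, $\alpha\in(0,\infty]\cup\{\omega\}$ and $\Lambda>1$. There is a cost $c\in C^\infty(X)$ with the following properties.
\begin{enumerate}
\item[(i)] If $\mu_1$ and $\mu_2$ have $C^\alpha$ densities with values in $[\Lambda^{-1},\Lambda]$, and the other marginals are arbitrary, then \eqref{KP} has a unique solution, and it is of Monge type.
\item[(ii)] For every $0\leq\beta<\alpha$ there is a measure $\mu_2$, with a $C^\beta$ density taking values in $[\Lambda^{-1},\Lambda]$, such that when all the other marginals are Lebesgue measure, \eqref{KP} has infinitely many solutions, some of which are not of Monge type.
\end{enumerate}
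\end{theorem}

\begin{proof}
By Lemma \ref{lem:add} we may assume $m=2$. Write the two variables as $x=(s,x')$ and $y=(t,y')$, with $x',y'\in[0,1]^{n-1}$. Take $E$ from Lemma \ref{lem:rough}. Let $r$ be a smooth function on $Q$ with zero set $E$, such that $r$ and its partial derivatives up to order two are bounded by $1$ in absolute value. Put $M=32\Lambda^2$, fix $0<\varepsilon<1/(8nM^3)$, and define
\begin{equation}\label{eq:cost2}
c(x,y)=\frac12(s-t)^2+\frac\varepsilon2\,r(s,t)^2|x'-y'|^2.
\end{equation}

\begin{claim}\label{cl:twist}
If $D_xc(x,y)=D_xc(x,\bar y)$, then $t=\bar t$. If also $(s,t)\notin E$, then $y=\bar y$.
\end{claim}

\noindent\textit{Proof of Claim \ref{cl:twist}.} Write $r,r_s$ for the values of $r$ and $\partial_sr$ at $(s,t)$, and $\bar r,\bar r_s$ for their values at $(s,\bar t)$. With $d=x'-y'$ and $\bar d=x'-\bar y'$, the hypothesis reads
$$t-\bar t=\varepsilon\big(rr_s|d|^2-\bar r\bar r_s|\bar d|^2\big),\qquad r^2d=\bar r^2\bar d.$$
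For the first assertion we may assume $|r|\geq|\bar r|$. It is clear if $r=0$. Otherwise let $k=\bar r/r\in[-1,1]$. Then $d=k^2\bar d$, and
$$t-\bar t=\varepsilon|\bar d|^2\big[\bar r(k^3-1)r_s+\bar r(r_s-\bar r_s)\big].$$
Since $|\bar r(k^3-1)|\leq3|r-\bar r|\leq3|t-\bar t|$, we get $|t-\bar t|\leq4\varepsilon n|t-\bar t|$. Hence $t=\bar t$. The second assertion now follows from $r^2d=r^2\bar d$.

\medskip
Let $\gamma$ be a solution for marginals as in (i), and let $\Sigma$ be the projection of $\spt\gamma$ to the $(s,t)$-plane. The laws of $s$ and $t$ have $C^\alpha$ densities with values in $[\Lambda^{-1},\Lambda]$. Let $F_1,F_2$ be their distribution functions.

\begin{claim}\label{cl:cone}
If $(s_0,t_0)\in\Sigma\cap E$, then $F_1(s_0)=F_2(t_0)$.
\end{claim}

\noindent\textit{Proof of Claim \ref{cl:cone}.} Translate $(s_0,t_0)$ to the origin, so that $r(0,0)=0$. For any $L>0$ and any two points of $\Sigma\cap[-L,L]^2$, (F1) gives
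\begin{equation}\label{eq:almost}
(s-\bar s)(t-\bar t)\geq-\frac{\varepsilon n}{2}\big(r(s,\bar t)^2+r(\bar s,t)^2\big)\geq-4\varepsilon nL^2.
\end{equation}
Consider the open cone
$$\mathcal C=\{(s,t):\ st>0,\ |s|<M|t|,\ |t|<M|s|\}.$$
Choose $(s,t)$ in the compact set $\Sigma\setminus\mathcal C$ so as to maximize $R=\max(|s|,|t|)$, and suppose that $R>0$. The cone, the density bounds and the final bound in \eqref{eq:almost} are unchanged if we exchange the two coordinates or reverse both signs. So we may assume $t=R$, and then $s\leq R/M$.

The strip $\{R/4\leq\bar t\leq R/2\}$ has mass at least $R/(4\Lambda)$. The strip $\{|\bar s|<2R/M\}$ has mass at most $4\Lambda R/M=R/(8\Lambda)$. Hence some $(\bar s,\bar t)\in\Sigma$ satisfies
$$R/4\leq\bar t\leq R/2,\qquad|\bar s|\geq2R/M.$$
Moreover $|\bar s|\leq MR$: this follows from the definition of $\mathcal C$ if the point lies in the cone, and from the maximality of $R$ if it does not.

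If $\bar s<0$, then $\bar s\bar t\leq-R^2/(2M)$. If $\bar s>0$, then $(s-\bar s)(t-\bar t)\leq-R^2/(2M)$. Apply \eqref{eq:almost} with $L=MR$, pairing $(\bar s,\bar t)$ with the origin in the first case and with $(s,t)$ in the second. Both cases contradict $8\varepsilon nM^3<1$. Thus $R=0$ and $\Sigma\subseteq\mathcal C\cup\{0\}$. So the conditions $s\leq0$ and $t\leq0$ are equivalent on $\Sigma$, which proves the claim.

\medskip
By Claim \ref{cl:cone} and Lemma \ref{lem:rough}(a), we have $(s,t)\notin E$ for $\gamma$-almost every $(x,y)$. The potential $u_1$ from (F1) is differentiable at almost every interior point $x$. At such a point, $D_xc(x,y)=Du_1(x)$ whenever $(x,y)\in\spt\gamma$. Claim \ref{cl:twist} then shows that $\gamma$ is of Monge type. This applies to every solution. The average of two different plans of Monge type is not of Monge type, so the solution is unique. This proves (i).

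For (ii), take $T$ from Lemma \ref{lem:rough}(b), and let $\mu_2$ be the image of Lebesgue measure under $(s,x')\mapsto(T(s),x')$. Every plan concentrated on $\{t=T(s)\}$ minimizes the first term of \eqref{eq:cost2} and makes the second vanish, so it is optimal. There are infinitely many such plans. The one under which $s$, $x'$ and $y'$ are independent is not of Monge type.
\end{proof}

At the analytic threshold, a polynomial cost is enough.

\begin{example}
Let $\Lambda=2$ and $r=(t-2s)/2$, so that
$$c(x,y)=\frac12(s-t)^2+\frac\varepsilon8(t-2s)^2|x'-y'|^2,$$
with $\varepsilon$ as above. For analytic densities, the equation $F_1(s)=F_2(2s)$ has finitely many solutions in $[0,1/2]$. Otherwise it would hold identically and give $F_1(1/2)=1$. The proof of (i) therefore applies, and this quartic cost has a unique solution, of Monge type, for all analytic densities with values in $[1/2,2]$.

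Now take a $C^\infty$ diffeomorphism $T$ of $[0,1]$ with $1/2\leq T'\leq2$ and $T(s)=2s$ on $[0,1/10]$. The map $(s,x')\mapsto(T(s),x')$ is optimal from Lebesgue measure to its image, whose density is $C^\infty$ with values in $[1/2,2]$. Over $\{s\leq1/10\}$, the variables $x'$ and $y'$ can be recoupled freely at no cost. So uniqueness fails for these smooth densities.
\end{example}

\section{The costs gained are nowhere dense}

Give $C^\infty(X)$ the topology of uniform convergence of all derivatives. Let $\mathcal B$ be the set of costs in $C^\infty(X)$ for which \eqref{KP} has no Monge solution, for some marginals with $C^\infty$ densities compactly supported in $(0,1)^n$.

\begin{theorem}\label{thm:generic}
Let $m\geq2$ and $n\geq1$. Every $c\in C^\infty(X)$ which is not twisted on splitting sets lies in the closure of the interior of $\mathcal B$. Consequently, the costs which admit a Monge solution for all marginals with $C^\infty$ densities, but are not twisted on splitting sets, form a nowhere dense subset of $C^\infty(X)$.
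\end{theorem}

\begin{proof}
The second assertion follows from the first, since the boundary of an open set is nowhere dense. We write $D_i$ for the derivative in the $i$th variable.

Let $\{x,y\}$ be a splitting set with $x\neq y$, $x_1=y_1$ and $D_1c(x)=D_1c(y)$. After relabelling, $x_2\neq y_2$. We retain only the values of the splitting functions $u_i$ on $\{x_i,y_i\}$. We call $c-\sum_iu_i$ the \emph{slack}; it is defined on the finite grid $\mathcal G(x,y)=\prod_i\{x_i,y_i\}$.

\begin{claim}\label{cl:perturb}
After an arbitrarily small change of $c$, and a change of $x$, $y$ and the $u_i$, we may assume that $x$ and $y$ are interior points with $x_1=y_1$ and $x_2\neq y_2$, and that:
\begin{enumerate}
\item[(A)] the slack is zero at $x$ and $y$, and positive on the rest of $\mathcal G(x,y)$;
\item[(B)] $D_ic(x)=D_ic(y)$ whenever $x_i=y_i$;
\item[(C)] the matrices $D_2D_ic(x)$ and $D_2D_ic(y)$ are invertible for all $i\neq2$.
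\end{enumerate}
\end{claim}

\noindent\textit{Proof of Claim \ref{cl:perturb}.} Extend $c$ smoothly beyond $X$, and compose it with a dilation about the centre of $X$ of ratio slightly larger than $1$. Replacing $x,y$ by their preimages makes them interior. Adding a small nonnegative function, zero near $x$ and $y$ and positive at the other grid points, gives (A).

For (B), put $e_i=D_ic(x)-D_ic(y)$ if $x_i=y_i$, and $e_i=0$ otherwise. Note that $e_1=e_2=0$. Let $J=\{i:e_i\neq0\}$. For $A\subseteq J$, let $e_A$ have components $e_i$ for $i\in A$, and zero for $i\notin A$. For small $\tau>0$, set $y^\tau=y+\tau e_J$ and
$$u_i(y_i^\tau)=u_i(x_i)+\frac\tau2\,e_i\cdot\big(D_ic(x)+D_ic(y)\big),\qquad i\in J.$$
The points of $\mathcal G(x,y^\tau)$ are the points $z+\tau e_A$ with $z\in\mathcal G(x,y)$ and $A\subseteq J$. If $z\notin\{x,y\}$, the slack there is bounded below by a positive constant. In the remaining cases it equals
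$$\frac\tau2|e_A|^2+O(\tau^2)\quad\text{if }z=x,\qquad-\frac\tau2|e_A|^2+O(\tau^2)\quad\text{if }z=y.$$
Add to $u_2(y_2)$ the slack at $y^\tau$, which is $O(\tau)$. For small $\tau$, property (A) then holds for the pair $x,y^\tau$.

For each index with $x_i=y_i^\tau$, the vector $d_i=D_ic(x)-D_ic(y^\tau)$ is $O(\tau)$. Fix a smooth function $\chi$ equal to $0$ near $x_2$ and to $1$ near $y_2$. Add to $c(z)$ the function
$$\chi(z_2)\sum_{i:\,x_i=y_i^\tau}d_i\cdot(z_i-x_i).$$
It vanishes on the grid and tends to zero in $C^\infty$ as $\tau\to0$. Renaming $y^\tau$ as $y$, we have (A) and (B).

Finally, add
$$\delta\sum_{i\neq2}\Big[(1-\chi(z_2))\,(z_i-x_i)\cdot(z_2-x_2)+\chi(z_2)\,(z_i-y_i)\cdot(z_2-y_2)\Big].$$
This vanishes on the grid and has zero gradient at $x$ and $y$. It adds $\delta I$ to each matrix in (C), so (C) holds for all small $\delta>0$. The claim is proved.

\medskip
It remains to show that a cost as in Claim \ref{cl:perturb} is interior to $\mathcal B$. For $i\neq2$, let $V_i$ be the union of two closed balls of the same small radius about $x_i$ and $y_i$; these are equal or disjoint. For $p\in\{x,y\}$, extend $u_i$ to the ball about $p_i$ by
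$$u_i(z_i)=u_i(p_i)+D_ic(p)\cdot(z_i-p_i)-\frac\kappa2|z_i-p_i|^2.$$
By (B), the two definitions agree when $x_i=y_i$. Write $\hat z=(z_i)_{i\neq2}$ and $V=\prod_{i\neq2}V_i$. For any smooth cost $\tilde c$, put
$$\Phi_{\tilde c}(\hat z,z_2)=\tilde c(z)-\sum_{i\neq2}u_i(z_i).$$

Choose $\kappa$ so large that $\kappa I+D^2_{\hat z\hat z}c\geq I$ on $X$, and that for $p=x,y$ each $n\times n$ block of
\begin{equation}\label{eq:DZ}
-\big(\kappa I+D^2_{\hat z\hat z}c(p)\big)^{-1}D^2_{\hat zz_2}c(p)=-\kappa^{-1}D^2_{\hat zz_2}c(p)+O(\kappa^{-2})
\end{equation}
is invertible. This is possible by (C). If the radius is then chosen small enough, $\hat p$ is the unique minimizer of $\Phi_c(\cdot,p_2)$ on $V$. Indeed, on the component of $V$ containing $\hat p$, it is a critical point of a strictly convex function. On the other components the values are strictly larger, by (A) and continuity.

By compactness and the implicit function theorem, there are disjoint small balls $B_x,B_y$ about $x_2,y_2$ with the following property. For all $\tilde c$ near $c$ and $z_2\in B_x\cup B_y$, the function $\Phi_{\tilde c}(\cdot,z_2)$ has a unique minimizer $Z^{\tilde c}(z_2)$ on $V$. This minimizer is interior to $V$ and smooth in $z_2$, and $Z^{\tilde c}\to Z^c$ in $C^1$ as $\tilde c\to c$. The matrix \eqref{eq:DZ} is $DZ^c(p_2)$. So, after shrinking the balls, each component $Z_i^{\tilde c}$ is a local diffeomorphism for all $\tilde c$ close enough to $c$.

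Since $Z_1^c(x_2)=Z_1^c(y_2)=x_1$, for $\tilde c$ close enough to $c$ the map $Z_1^{\tilde c}$ has two smooth local inverses $S_x,S_y$ near $x_1$, with values in $B_x$ and $B_y$ respectively. Let $\mu_1$ have a smooth density supported in a sufficiently small ball about $x_1$, and put
$$\mu_2=\tfrac12(S_x)_\sharp\mu_1+\tfrac12(S_y)_\sharp\mu_1.$$
Let $\gamma$ be the measure with second marginal $\mu_2$ that is concentrated on $\{\hat z=Z^{\tilde c}(z_2)\}$. All its marginals have smooth densities, and for $i\neq2$ the $i$th is supported in $V_i$.

For plans with these marginals, the integrals of $\tilde c$ and of $\Phi_{\tilde c}$ differ by a constant. The latter integral is at least $\int\min_V\Phi_{\tilde c}(\cdot,z_2)\,d\mu_2$, with equality only for $\gamma$. So $\gamma$ is the unique solution. It sends $\mu_1$-almost every $z_1$ to the two different points $S_x(z_1)$ and $S_y(z_1)$ with equal probability, and is not of Monge type. Hence $\tilde c\in\mathcal B$.
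\end{proof}

\begin{remark}
Consider smooth costs on $[0,1]^m$ with $m\geq3$. Let $\mathcal T$ consist of those twisted on splitting sets, and $\mathcal T'$ of those satisfying the condition of \cite{PV} with respect to all the variables. Let $\mathcal M_\alpha$ consist of those for which the solution is unique and of Monge type whenever all the marginals have $C^\alpha$ densities. By \cite[Theorem 3.1]{PV} and Theorem \ref{thm:line} above,
$$\mathcal T\subseteq\mathcal T'\subseteq\mathcal M_0\subsetneq\mathcal M_\beta\subsetneq\mathcal M_\alpha\subsetneq\mathcal M_\infty\subsetneq\mathcal M_\omega\qquad(0<\beta<\alpha<\infty).$$
By Theorem \ref{thm:generic}, the whole of $\mathcal M_\infty\setminus\mathcal T$ is nowhere dense. We do not decide whether mere continuity of the densities gains any costs over absolute continuity, or whether an analytic cost can have a finite threshold.
\end{remark}

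\end{document}
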